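# Spurious solutions at every search rank: High-order penalties meet over-parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Chen, Lavaei and Sojoudi proposed adding a loss of even order $l\ge4$ to the least-squares objective of matrix sensing. We ask whether two such losses, each free of spurious solutions, remain so when added. They do not, and no fixed amount of over-parametrization repairs the sum. For every penalty coefficient and every search rank $r\ge8$, there is a fully observed matrix of rank 8 for which the penalized objective has a spurious local minimum. In contrast, we prove that the high-order loss alone has no spurious solutions on fully observed matrices once $r\ge36\,l\,r^*$, where $r^*$ is the true rank. The linear dependence on $l$ is optimal: for large $r^*$ and moderate matrix size, the critical ratio $r/r^*$ lies between $l-2$ and $l$. Finally, incoherence of the ground truth restores a guarantee for the penalized objective, uniformly in the penalty coefficient.

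## 1 INTRODUCTION

Matrix sensing seeks a positive semidefinite matrix $M^*\in\mathbb R^{n\times n}$ of rank $r^*\ge1$ from the measurements $\mathcal A(M^*)=(\langle A_i,M^*\rangle)_{i=1}^m$, where the $A_i$ are symmetric. For a search rank $r\ge r^*$ and an even integer $s$, define
$$f^s(X)=\frac1s\|\mathcal A(XX^\top-M^*)\|_s^s,\qquad X\in\mathbb R^{n\times r}.$$
The usual objective is $f=f^2$. A *spurious solution* is a second-order critical point that is not a global minimum, and an objective without one is *benign*.

Ma et al. (2024) introduced the penalized objective
$$f^l_\lambda=f+\lambda f^l,\qquad l\ge4\text{ even},\quad\lambda>0,\tag{1}$$
to strengthen the negative curvature at critical points far from $M^*$. They left its combination with moderate over-parametrization as future work. We study that combination, using the following version of the restricted isometry property (RIP).

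**Definition 1.** The operator $\mathcal A$ has *$s$-distortion at most $\kappa$* if, for some $\alpha>0$,
$$\alpha|M|_s^2\le\|\mathcal A(M)\|_s^2\le\kappa\alpha|M|_s^2$$
for all symmetric $M$ of rank at most $r+r^*$. Here $|M|_s$ is the entrywise $\ell_s$ norm.

For $s=2$ this is RIP, with $\kappa=(1+\delta)/(1-\delta)$. The *identity operator* $\mathcal A(M)=\operatorname{vec}(M)$ has $\kappa=1$ for every $s$. The benchmark operator $\mathcal A_\epsilon$ of Ma et al. multiplies each entry by $1$ or $\epsilon$, so it has $\kappa\le\epsilon^{-2}$ for every $s$.

### 1.1 When the loss is quadratic

Over-parametrization is well understood for $f$. Zhang (2022) proved that $f$ is benign if $r^*\le r<n$ and $r>r^*(\kappa-1)^2/4$, where $\kappa$ is the condition number of the loss. McRae and Zhang (2026) give the corresponding theory under RIP, with noise and regularization. McRae (2026) weakens the upper isometry assumption. In particular, $f$ is benign for the identity operator.

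### 1.2 When the loss is not quadratic

**Well-conditioned losses.** Zhang's theorem also covers smooth, strongly convex losses. It does not apply to the loss of order $l$, whose Hessian vanishes at $M^*$. For (1), the relevant condition number grows with $\lambda$ and the scale of $M^*$.

**Rank one.** For the identity operator and $r=r^*=1$, Josz et al. (2018) showed that entrywise $\ell_p$ losses have no spurious local minima. Guan and So (2024) treat second-order stationary points for $p=1$.

**Missing entries.** Yalcin et al. (2021) constructed matrix completion problems with many spurious minima for a broad class of losses. Their examples depend on the pattern of unobserved entries.

These results leave a basic question open: *if the search rank is large enough for both $f$ and $f^l$ to be benign, is their sum benign?*

### 1.3 Main Contributions

1. We show that (1) can have a spurious local minimum at every search rank, for the identity operator and $r^*=8$ (Theorem 1).
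2. We show that $f^l$ is benign when $r\ge36\kappa^2lr^*$, for every $n$ and $M^*$ (Theorem 2). For the identity operator, spurious minima occur up to $r\approx(l-2)r^*$ (Theorem 3).
3. We give a sufficient search rank for (1) in terms of the incoherence of $M^*$. It does not depend on $\lambda$ or on the eigenvalues of $M^*$ (Theorem 4).

### 1.4 Notations

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms. The pseudoinverse is $M^\dagger$, and $M^{\circ q}$ is the entrywise power. The set $\mathcal P_r$ consists of the positive semidefinite (PSD) matrices of rank at most $r$, with the size given by the context. For a matrix $U$ with rows $u_i$, let
$$\nu_s(U)=\Big(\sum_i\|u_i\|^s\Big)^{2/s}.$$
Then $\sqrt{\nu_s}$ is a norm, and $|UU^\top|_s\le\nu_s(U)$.

## 2 SPURIOUS SOLUTIONS AT EVERY SEARCH RANK

The two terms of (1) respond to different parts of a matrix. Take the identity operator, $\lambda=1$ and $M^*=zz^\top$, where $z$ has one entry equal to $t$ and $t^6$ entries equal to $1/t$. Flipping the sign of the large entry gives a point with loss $O(t^6)$.

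When $r=1$, any path from this point to $\pm z$ moves either the large entry or the mean of the small entries through zero. The first move costs at least $t^{2l}/l$ in $f^l$. The second costs at least $t^8/2$ in $f$. For large $t$, each term therefore blocks one of the two routes.

One would expect extra columns to open a way around such a barrier. The next theorem shows that all of them can be occupied.

**Theorem 1.** *Let $\mathcal A$ be the identity operator. Let $l\ge4$ be even, $\lambda>0$ and $r\ge r^*\ge8$. There exist $n>r$ and a PSD matrix $M^*\in\mathbb R^{n\times n}$ of rank $r^*$ such that $f^l_\lambda$ has a local minimum $\hat X\in\mathbb R^{n\times r}$ with $\hat X\hat X^\top\ne M^*$.*

*Moreover, for some $\eta>0$, every continuous path from $\hat X$ to a global minimum contains a point of value at least $f^l_\lambda(\hat X)+\eta$.*

The second statement implies that gradient flow fails from an open set of initial points. The proof, given in the Appendix, has three ingredients.

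**Two losses simulate constraints.** Split the rows into groups $\mathsf A,\mathsf B,\mathsf C$. Make the rows of $\mathsf A$ few and large, and those of $\mathsf B$ many and small. Then $f^l$ enforces the blocks $\mathsf{AA}$ and $\mathsf{AC}$, while $f$ enforces $\mathsf{BB}$ and $\mathsf{BC}$.

**A missing dimension creates an error elsewhere.** The rows in $\mathsf A\cup\mathsf B$ need six dimensions but receive five. The enforced blocks transmit this defect to $\mathsf{CC}$ as an error of rank two.

**The error occupies every spare column.** Under least squares, the best PSD approximation of a low-rank matrix has low rank. Under the penalized loss, we show that it can have arbitrarily large rank. The group $\mathsf C$ thus uses all the remaining $r-5$ dimensions, and no small move frees one for $\mathsf A\cup\mathsf B$.

## 3 WHEN OVER-PARAMETRIZATION SUCCEEDS

We now show that neither term of (1) has this defect on its own. Write $M^*=ZZ^\top$. As in Zhang (2022), we seek an escape direction that moves the part of $Z$ unexplained by $X$ into the weakest directions of $X$. For $f^l$, both objects must be chosen in the $\ell_l$ geometry.

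**Theorem 2.** *Let $l\ge4$ be even and let $\mathcal A$ have $l$-distortion at most $\kappa$. Put $k=r^*$ and*
$$\omega=\min\left\{n,\binom{r+k+l/2-1}{l/2}\right\}^{1/l}.$$
*If*
$$r-k>\kappa(l-1)(1+k^{-1/l})(k+\omega\sqrt k),\tag{2}$$
*then every second-order critical point of $f^l$ satisfies $XX^\top=M^*$. Condition (2) holds whenever $r\ge36\kappa^2lr^*$.*

Theorems 1 and 2 answer the question of Section 1. For $r^*=8$ and any $r\ge288\,l$, there is an instance on which $f$ and $f^l$ are both benign and $f+\lambda f^l$ is not.

The factor $l$ in Theorem 2 is necessary.

**Theorem 3.** *Let $\mathcal A$ be the identity operator, let $l\ge4$ be even, and let $\gamma\in(1,l-2)$ be rational. There is a sequence of instances with $r^*\to\infty$, $n=r+r^*$ and $r/r^*\to\gamma$ on which $f^l$ has a spurious local minimum.*

To compare the two bounds, fix $l$ and let $r^*\to\infty$ with $n=o((r^*)^{l/2})$. Then $\omega=o(\sqrt{r^*})$, and for the identity operator (2) becomes $r>(l+o(1))r^*$. The instances of Theorem 3 lie in this regime. The critical ratio $r/r^*$ for the regime is therefore between $l-2$ and $l$. Raising the order of the loss increases the search rank needed in the worst case.

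For the sum (1), a single escape direction has to serve both terms. Such a direction exists when the range of $M^*$ contains no concentrated vectors. Define
$$\mu=n^{1/2-1/l}\max\{\|v\|_l:\ v\in\operatorname{range}(M^*),\ \|v\|_2=1\}\ \ge1.$$

**Theorem 4.** *Let $l\ge4$ be even and let $\mathcal A$ have $2$-distortion and $l$-distortion at most $\kappa$. If*
$$r\ge5\cdot10^4\,\kappa^2\mu^8\,l\,r^*,$$
*then, for every $\lambda>0$, every second-order critical point of $f^l_\lambda$ satisfies $XX^\top=M^*$.*

If the leverage scores of $M^*$ are at most $\mu_0r^*/n$, then $\mu\le(\mu_0r^*)^{1/2-1/l}$. Thus the usual incoherence assumption gives a bound independent of $n$. By Theorem 1, the dependence on $\mu$ cannot be removed.

## 4 AN EXPLICIT EXAMPLE

The mechanism of Theorem 3 can be checked by hand for the quartic loss. Let $S$ be the Paley conference matrix of order 30. It is symmetric, has zero diagonal and off-diagonal entries $\pm1$, and satisfies $S^2=29I$. Let $\Pi_\pm$ be its spectral projectors, each of rank 15, and set
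$$M^*=(29^{1/2}+29^{1/6})\Pi_+,\qquad \hat X\hat X^\top=(29^{1/2}-29^{1/6})\Pi_-.$$
The residual is $-(S+29^{1/6}I)$. Its entrywise cube is $-(S+29^{1/2}I)$, which annihilates $\hat X$, so $\hat X$ is critical for $f^4$.

By Lemma 6 in the Appendix, $\hat X$ is a local minimum provided that $3(29^{1/2}-29^{1/6})>2\cdot29^{1/2}$. This inequality is equivalent to $29>27$. Hence, with $r=r^*=15$ and RIP constant zero, $f^4$ has a local minimum orthogonal to the ground truth.

## 5 CONCLUSION

On fully observed matrices, a loss of order $l$ becomes benign at a search rank of order $lr^*$. Its sum with least squares admits no threshold depending only on $l$, $\lambda$ and $r^*$, once $r^*\ge8$. A guarantee for the sum must use further information, such as incoherence.

We have not determined the smallest true rank for which Theorem 1 holds, and its compactness argument does not quantify $n$. The exact critical ratio in $[l-2,l]$ also remains open.

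## A Appendix

### A.1 Optimality Conditions

Direct differentiation gives the following formulas.

**Lemma 1.** *Let $E=XX^\top-M^*$, $y=\mathcal A(E)$ and $G_s=\sum_iy_i^{s-1}A_i$. Then $\langle G_s,E\rangle=\|y\|_s^s$, $\nabla f^s(X)=2G_sX$, and*
$$\nabla^2f^s(X)[U,U]=(s-1)\sum_iy_i^{s-2}\langle A_i,XU^\top+UX^\top\rangle^2+2\langle G_s,UU^\top\rangle.$$

### A.2 Proofs in Section 2

Multiplying $M^*$ and $XX^\top$ by $\lambda^{-1/(l-2)}$ turns an instance with coefficient $1$ into one with coefficient $\lambda$, up to a constant factor in the objective. We therefore take $\lambda=1$. Put
$$q=l-1,\qquad p=l-2,\qquad\phi(x)=\frac{x^2}2+\frac{x^l}l,\qquad\Phi(E)=\sum_{i,j}\phi(E_{ij}).$$
The function $\Phi$ is 1-strongly convex, with gradient $E+E^{\circ q}$.

The first lemma constructs the block that occupies the spare columns.

**Lemma 2.** *For every $d\ge1$ there are matrices $Y,N$, of rank two and size $4(pd+1)\times2$, with the following property. Every minimizer $Q$ of*
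$$\min_{Q\in\mathcal P_d}\Phi(Q+YY^\top-NN^\top)\tag{3}$$
*satisfies $\operatorname{rank}(\Pi Q\Pi)=d$, where $\Pi$ is the orthogonal projector onto $\operatorname{range}(Y)^\perp$.*

*Proof.* Let $h=pd+1$. Throughout, $j$ ranges over $\{1,3,\dots,2h-1\}$. Define
$$(C_j)_{ab}=2\cos\frac{2\pi j(a-b)}{4h},\qquad a,b\in\mathbb Z_{4h}.$$
These matrices are PSD, have rank two, and have mutually orthogonal ranges. For a small $\rho>0$, choose $YY^\top=\rho C_1$ and $NN^\top=\rho^qC_q$.

*Step 1: optimality conditions without the rank constraint.* Let $E(x)=\sum_j\rho^jx_jC_j$, and let $c_j(x)$ be the coefficient of $z^j$ in $(\sum_ix_iz^i)^q$. Note that $c_j$ depends only on the $x_i$ with $i<j$.

Expand the cosines into exponentials. A product with frequencies $\pm j_1,\dots,\pm j_q$ has a frequency congruent modulo $4h$ to a unique $\pm j$, and $j\le j_1+\dots+j_q$. Equality holds exactly when the signs agree and the sum is at most $2h-1$. Hence
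$$E(x)^{\circ q}=\sum_j\rho^j\big(c_j(x)+\rho R_j(x,\rho)\big)C_j$$
for some polynomials $R_j$.

Set $\tau_1=-1$, $\tau_q=1$, and $\tau_j=0$ otherwise. Suppose that
$$x_j=\max\{-\tau_j,\ -c_j(x)-\rho R_j(x,\rho)\}\quad\text{for all }j.\tag{4}$$
Then $Q_\infty=\sum_j\rho^j(x_j+\tau_j)C_j$ has residual $Q_\infty+YY^\top-NN^\top=E(x)$. By (4), the matrices $Q_\infty$ and $\nabla\Phi(E(x))$ are PSD and have inner product zero. Thus $Q_\infty$ is the unique minimizer of the objective in (3) over the whole PSD cone.

*Step 2: solving (4) at $\rho=0$.* The system is now a recursion. It gives $x_1=1$, $x_j=0$ for $1<j<q$, and $x_q=-1$. We claim that, for every $j\ne q$,
$$x_j>0\ \text{ if }j\equiv1\pmod{2p},\qquad x_j=0\ \text{ otherwise}.\tag{5}$$

Let $j>q$ and assume the claim below $j$. A nonzero monomial of $c_j(x)$ with exactly $i$ factors $x_q$ has sign $(-1)^i$. Its indices sum to
$$j\equiv iq+(q-i)=1+(i+1)p\pmod{2p}.$$
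If $j\not\equiv1\pmod{2p}$, then $i$ is even. So $c_j\ge0$ and $x_j=0$. If $j\equiv1\pmod{2p}$, then $i$ is odd, and the monomial $x_1^{q-2}x_qx_{j-2p}$ is nonzero. So $c_j<0$ and $x_j>0$. This proves (5).

*Step 3: solving (4) for small $\rho$.* For a vector $w$, let $\xi(w)$ solve the recursion $x_j=\max\{-\tau_j,-c_j(x)-w_j\}$. The map $\xi$ is continuous. For small $\rho$, the map $w\mapsto\rho R(\xi(w),\rho)$ sends the closed unit ball into itself. Brouwer's theorem gives a fixed point, and it satisfies $w=O(\rho)$.

Therefore (4) has a solution tending to $\xi(0)$ as $\rho\to0$. By (5), its coordinates at $j=1+2p,\dots,1+2pd$ are positive for small $\rho$. Hence $\operatorname{rank}Q_\infty\ge2d>d$.

*Step 4: the rank-constrained problem.* Let $Q$ minimize (3), and let $G$ be the gradient of the objective at $Q$. Varying a factor of $Q$ gives $GQ=0$. If $\operatorname{rank}Q<d$, adding any PSD matrix of rank one is feasible, so $G\succeq0$. This would force $Q=Q_\infty$, which is impossible. Thus $\operatorname{rank}Q=d$.

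Comparison with the feasible point $0$ gives
$$\|Q+\rho C_1-\rho^qC_q\|_F^2\le2\Phi(\rho C_1-\rho^qC_q)=\rho^2\|C_1\|_F^2+o(\rho^2).$$
Also $\|Q+\rho C_1\|_F^2\ge\|Q\|_F^2+\rho^2\|C_1\|_F^2$. So $Q=o(\rho)$ and $G=\rho C_1+o(\rho)$, uniformly over the minimizers.

For small $\rho$, the quadratic form of $G$ is therefore positive definite on $\operatorname{range}(Y)$. It vanishes on $\operatorname{range}(Q)$. The two ranges intersect trivially, which proves the lemma. ∎

The second lemma constructs the six rows that are short of one dimension. Let $\mathsf A=\{1,2,3\}$ and $\mathsf B=\{4,5,6\}$.

**Lemma 3.** *There exist $R>0$, $V\in\mathbb R^{6\times2}$, and $6\times6$ matrices $S^*\succ0$ and $\hat S\succeq0$, both with diagonal blocks $RI_3$, such that:*

*(a) $\operatorname{rank}\hat S=5$, $\operatorname{range}(V)\subseteq\operatorname{range}(\hat S)$, and $V^\top(\hat S^\dagger-(S^*)^{-1})V=I_2$.*

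*(b) Let $S\ne\hat S$ be symmetric and singular, with diagonal blocks $RI_3$ and $\|S-\hat S\|_F<R$. Then*
$$\Phi((S-S^*)_{\mathsf{AB}})>\Phi((\hat S-S^*)_{\mathsf{AB}}).$$

*Proof.* The inverse of $\phi'$ is analytic near zero, with expansion
$$\psi(x)=x-x^q+qx^{2q-1}+O(x^{3q-2}).$$
Let $u=\epsilon(1,2,3)^\top$ and $\Delta_{ij}=\psi(u_iu_j)$. By Cauchy–Binet, the lowest-order term of $\det\Delta$ is
$$-q\,\epsilon^{6q}\Big(\det\big[\,i,\ i^q,\ i^{2q-1}\,\big]_{i=1}^3\Big)^2.$$
The inner determinant is a nonzero multiple of the Vandermonde determinant in $1,2^p,3^p$. Fix $\epsilon>0$ for which $\Delta$ is nonsingular. With $\bar u=u/\|u\|$, set
$$\hat S=R\begin{pmatrix}I&\bar u\bar u^\top\\\bar u\bar u^\top&I\end{pmatrix},\qquad S^*=\hat S-\begin{pmatrix}0&\Delta\\\Delta&0\end{pmatrix}.$$
The matrix $\hat S$ is PSD, and its kernel is spanned by $(u,-u)$. On this vector, the quadratic form of $S^*$ equals $2\sum_{i,j}u_iu_j\psi(u_iu_j)>0$. Hence $S^*\succ0$ for large $R$. Fix such an $R>4\|u\|^2$.

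*Part (a).* Diagonalize the two forms simultaneously: $S^*=LL^\top$ and $\hat S=L\Theta L^\top$, with $L$ invertible and $\Theta\succeq0$ diagonal. Since $\Delta$ is nonsingular, $\hat S-S^*$ has three negative eigenvalues. By Sylvester's law, three diagonal entries of $\Theta$ are below $1$. Exactly one is zero, so two lie in $(0,1)$.

Collect these two in a diagonal matrix $\Theta_0$, and the corresponding columns of $L$ in $L_0$. Then $\operatorname{range}(L_0)\subseteq\operatorname{range}(\hat S)$, and
$$L_0^\top\hat S^\dagger L_0=\Theta_0^{-1},\qquad L_0^\top(S^*)^{-1}L_0=I.$$
So $V=L_0(\Theta_0^{-1}-I)^{-1/2}$ satisfies (a).

*Part (b).* Write $S_{\mathsf{AB}}=R\bar u\bar u^\top+W$, where $W\ne0$ and $\|W\|<R$. Since $S$ is singular, $R$ is a singular value of $S_{\mathsf{AB}}$. Thus there are unit vectors $a,b$ with
$$R=R\langle a,\bar u\rangle\langle b,\bar u\rangle+a^\top Wb.$$
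The product of the two inner products is positive, so we may take both to be positive.

Let $\sigma=\max\{\|a-\bar u\|,\|b-\bar u\|\}$. That product is at most $1-\sigma^2/2$, and $a^\top Wb\le\bar u^\top W\bar u+2\sigma\|W\|$. Therefore
$$\bar u^\top W\bar u\ge R\sigma^2/2-2\sigma\|W\|\ge-2\|W\|^2/R.$$
Since $\nabla\Phi(\Delta)=uu^\top$, strong convexity gives
$$\Phi(\Delta+W)-\Phi(\Delta)\ge u^\top Wu+\tfrac12\|W\|_F^2\ge\Big(\frac12-\frac{2\|u\|^2}R\Big)\|W\|_F^2>0.\qquad∎$$

*Proof of Theorem 1.* We first treat $r^*=8$. Apply Lemma 2 with $d=r-5$, and let $\mathsf C$ index the rows of $Y$ and $N$. On the index set $\mathsf A\cup\mathsf B\cup\mathsf C$, define
$$T=\begin{pmatrix}S^*&VY^\top\\YV^\top&YV^\top(S^*)^{-1}VY^\top+NN^\top\end{pmatrix},\qquad
M(Q)=\begin{pmatrix}\hat S&VY^\top\\YV^\top&YV^\top\hat S^\dagger VY^\top+Q\end{pmatrix}.$$
By Schur complements, $T$ is PSD of rank 8, and $M(Q)\in\mathcal P_r$ if and only if $Q\in\mathcal P_d$. Lemma 3(a) gives
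$$(M(Q)-T)_{\mathsf{CC}}=Q+YY^\top-NN^\top.\tag{6}$$

*Step 1: a barrier under exact constraints.* Let $\mathcal M$ be the nonempty compact set of matrices $M(Q)$ for which $Q$ minimizes (3). Fix $M_0\in\mathcal M$. Using the Frobenius distance, define the compact sets
$$\mathcal K=\{M\in\mathcal P_r:\operatorname{dist}(M,\mathcal M)\le\varepsilon\},\qquad
\mathcal S=\{M\in\mathcal P_r:\operatorname{dist}(M,\mathcal M)=\varepsilon\}.$$
Choose $\varepsilon\in(0,R)$ so small that $T\notin\mathcal K$ and $\operatorname{rank}(\Pi M_{\mathsf{CC}}\Pi)\ge d$ throughout $\mathcal K$. The second condition is possible by Lemma 2 and compactness.

For $E=M-T$, put $\Psi_1(M)=\Phi(E_{\mathsf{AB}})$, $\Psi_2(M)=\Phi(E_{\mathsf{CC}})$, and
$$\Psi_0(M)=\tfrac1l\big(|E_{\mathsf{AA}}|_l^l+|E_{\mathsf{AC}}|_l^l\big)+\tfrac12\big(\|E_{\mathsf{BB}}\|_F^2+\|E_{\mathsf{BC}}\|_F^2\big).$$
Note that $\Psi_0(M_0)=0$.

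Let $M\in\mathcal S$ satisfy $\Psi_0(M)=0$, and let $S$ be its leading $6\times6$ block. The off-diagonal block of $M$ is $VY^\top$, and $Y^\top\Pi=0$. Hence
$$\begin{pmatrix}I&0\\0&\Pi\end{pmatrix}M\begin{pmatrix}I&0\\0&\Pi\end{pmatrix}=\begin{pmatrix}S&0\\0&\Pi M_{\mathsf{CC}}\Pi\end{pmatrix}.$$
It follows that $\operatorname{rank}S\le r-d=5$.

If $S\ne\hat S$, Lemma 3(b) gives $\Psi_1(M)>\Psi_1(M_0)$. If $S=\hat S$, then $\Psi_1(M)=\Psi_1(M_0)$ and $M=M(Q)$ for some $Q\in\mathcal P_d$. Since $M\notin\mathcal M$, equation (6) then gives $\Psi_2(M)>\Psi_2(M_0)$.

For a positive integer $g$, let $F_g=2g^2\Psi_1+\Psi_2$. Within the compact set $\mathcal S\cap\{\Psi_0=0\}$, the open sets $\{F_g>F_g(M_0)\}$ increase with $g$ and form a cover. Fix $g$ for which one of them is the whole set.

Within $\mathcal S$, the open sets $\{F_g+t\Psi_0>F_g(M_0)\}$ now increase with $t$ and form a cover. So there is a positive integer $t$ with
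$$F_g+t\Psi_0>F_g(M_0)\quad\text{on }\mathcal S.\tag{7}$$

*Step 2: enforcing the constraints with the two losses.* Give each index $i$ a multiplicity $n_i$ and a scale $s_i$:

| Group | $\mathsf A$ | $\mathsf B$ | $\mathsf C$ |
|---|---|---|---|
| $n_i$ | $g$ | $gt^6$ | $t^3$ |
| $s_i$ | $t$ | $1/t$ | $1$ |

Define
$$F(M)=t^{-6}\sum_{i,j}n_in_j\,\phi\big(s_is_j(M-T)_{ij}\big).$$
The blocks $\mathsf{AB}$, $\mathsf{BA}$ and $\mathsf{CC}$ contribute exactly $F_g$. The coefficients of $E_{ij}^l/l$ on $\mathsf{AA}$ and $\mathsf{AC}$ are $g^2t^{2l-6}$ and $gt^{l-3}$. The coefficients of $E_{ij}^2/2$ on $\mathsf{BB}$ and $\mathsf{BC}$ are $g^2t^2$ and $gt$.

All four coefficients are at least $t$. Thus $F\ge F_g+t\Psi_0$, with equality at $M_0$. By (7),
$$\min_{\mathcal S}F>F(M_0).\tag{8}$$

If $r^*>8$, now add to $T$ a small PSD matrix that raises its rank to $r^*$. This is possible because the size of $T$ exceeds $r$. Both (8) and $T\notin\mathcal K$ persist.

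Let $\bar M$ minimize $F$ over $\mathcal K$. By (8), $\bar M\notin\mathcal S$. So $\bar M$ is a local minimum of $F$ on $\mathcal P_r$, and $\bar M\ne T$.

*Step 3: removing the weights.* Let $J$ be the matrix containing $n_i$ copies of the row $s_ie_i^\top$ for each $i$. It has full column rank. Set $M^*=JTJ^\top$, which is PSD of rank $r^*$. For this ground truth,
$$f^l_1(JX)=t^6F(XX^\top).$$

Write an arbitrary point as $\tilde X=JX+U$ with $X=J^\dagger\tilde X$. The rows of $U$ sum to zero over each set of copies. The matrix $G=\nabla\Phi(J(XX^\top-T)J^\top)$ is constant on each pair of such sets, so $GU=0$. Consequently $\langle G,\tilde X\tilde X^\top-JXX^\top J^\top\rangle=0$, and convexity of $\Phi$ yields
$$f^l_1(\tilde X)\ge f^l_1(JX)=t^6F(XX^\top).\tag{9}$$

Factor $\bar M=\bar X\bar X^\top$ with $r$ columns. By (9), $\hat X=J\bar X$ is a local minimum of $f^l_1$, and $\hat X\hat X^\top\ne M^*$.

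Along any path from $\hat X$ to a global minimum, the matrix $XX^\top$ moves continuously in $\mathcal P_r$ from $\bar M$ to $T$. It must cross $\mathcal S$. By (9), the final claim holds with $\eta=t^6(\min_{\mathcal S}F-F(\bar M))>0$. ∎

### A.3 Proofs in Section 3

Write $k=r^*$ and $M^*=ZZ^\top$ with $Z\in\mathbb R^{n\times k}$. We begin with the rank argument behind the bound of Welch (1974), which does not require positive semidefiniteness.

**Lemma 4.** *If $S\in\mathbb R^{n\times n}$ is symmetric of rank at most $d$ and $s=2t$ is even, then*
$$\|\operatorname{diag}S\|_{s/2}\le\min\left\{n,\binom{d+t-1}t\right\}^{1/s}|S|_s.$$
*The coefficient is at most $\sqrt d$ and at most $\sqrt{\mathrm e(1+2d/s)}$.*

*Proof.* The rank of $S^{\circ t}$ is at most the displayed minimum, and
$$\sum_i|S_{ii}|^t\le\|S^{\circ t}\|_*\le\sqrt{\operatorname{rank}S^{\circ t}}\;|S|_s^t.$$
The binomial coefficient is at most $d^t$ and at most $(\mathrm e(d+t)/t)^t$. ∎

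Next we average the Hessian over Gaussian directions, a device used for synchronization problems by McRae and Boumal (2024).

**Lemma 5.** *Let $X$ be a second-order critical point of a finite sum $\sum_s\lambda_sf^s$ with positive coefficients, and suppose $E=XX^\top-M^*\ne0$. Assume that $\mathcal A$ has $s$-distortion at most $\kappa$ for each order $s$ in the sum. Let*
$$N=Z-XB,\qquad P=X\Sigma^{1/2},$$
*where $B\in\mathbb R^{r\times k}$ is arbitrary, $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=1$. Then, for some order $s$ in the sum,*
$$\theta_s:=\kappa(s-1)\,\frac{\nu_s(P)\big(\nu_s(N)+|NN^\top|_s\big)}{|E|_s^2}\ \ge1.$$

*Proof.* Let $\Gamma\in\mathbb R^{k\times r}$ have independent standard Gaussian entries, and put $U=N\Gamma\Sigma^{1/2}$. Then $\mathbb E\,UU^\top=NN^\top$.

The matrix $W=XU^\top+UX^\top$ has rank at most $2k\le r+k$. In terms of the rows of $P$ and $N$, its entries are centered Gaussians with variances
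$$v_{ab}=\|p_a\|^2\|n_b\|^2+\|p_b\|^2\|n_a\|^2+2\langle p_a,p_b\rangle\langle n_a,n_b\rangle.$$
Let $w_i$ be the variance of $\langle A_i,W\rangle$. Take expectations in $\|\mathcal A(W)\|_s^s\le(\kappa\alpha)^{s/2}|W|_s^s$ and cancel the common Gaussian moment. The triangle and Cauchy–Schwarz inequalities then give
$$\|w\|_{s/2}\le\kappa\alpha|v|_{s/2}\le2\kappa\alpha\,\nu_s(P)\big(\nu_s(N)+|NN^\top|_s\big).$$
By Hölder's inequality and $\alpha\le\|y\|_s^2/|E|_s^2$,
$$(s-1)\sum_iy_i^{s-2}w_i\le2\theta_s\|y\|_s^s.$$

Let $G=\sum_s\lambda_sG_s$. Since $GX=0$,
$$\langle G,NN^\top\rangle=\langle G,ZZ^\top\rangle=-\langle G,E\rangle=-\sum_s\lambda_s\|y\|_s^s.$$
By Lemma 1, the expected value of the Hessian at $U$ is at most $2\sum_s\lambda_s(\theta_s-1)\|y\|_s^s$. That value is nonnegative and $y\ne0$, so some $\theta_s\ge1$. ∎

*Proof of Theorem 2.* Suppose $X$ is second-order critical and $E\ne0$. We choose $N$ and $P$ by a change of density in the spirit of Lewis (1978). Woodruff and Yasuda (2023) use that idea for entrywise low-rank approximation.

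For any matrix $U$ with $n$ rows, let $D_U=\operatorname{diag}(\|u_i\|^{l-2})$. Hölder's inequality and Lemma 4 give
$$\|D_U^{1/2}ED_U^{1/2}\|_F\le\nu_l(U)^{l/2-1}|E|_l,\qquad\operatorname{tr}(D_UE)\le\omega\,\nu_l(U)^{l/2-1}|E|_l.\tag{10}$$

*Choice of $N$.* Let $B$ minimize $\nu_l(Z-XB)$. Write $N=Z-XB$, $D=D_N$, $\nu=\nu_l(N)$ and $H=N^\top DN$. Optimality gives $X^\top DN=0$. Thus $N^\top DZ=H$ and $N^\top DEDN=-H^2$. Taking traces,
$$\|H\|_F^2=-\langle D^{1/2}ED^{1/2},D^{1/2}NN^\top D^{1/2}\rangle\le\|D^{1/2}ED^{1/2}\|_F\|H\|_F.$$
By (10), $\|H\|_F\le\nu^{l/2-1}|E|_l$. Moreover,
$$\nu^{l/2}=\operatorname{tr}H\le\sqrt k\,\|H\|_F,\qquad|NN^\top|_l^l\le\sum_{i,j}D_{ii}D_{jj}\langle n_i,n_j\rangle^2=\|H\|_F^2.$$
It follows that
$$\nu_l(N)\le\sqrt k\,|E|_l,\qquad|NN^\top|_l\le k^{1/2-1/l}|E|_l.\tag{11}$$

*Choice of $P$.* Let $\Sigma$ minimize $\sum_i(x_i^\top\Sigma x_i)^{l/2}$ over PSD matrices of trace one. Now write $P=X\Sigma^{1/2}$, $D=D_P$ and $\nu=\nu_l(P)$. Optimality gives
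$$\nu^{l/2}=\langle X^\top DX,\Sigma\rangle=\lambda_{\min}(X^\top DX).$$
Assume $\nu>0$, since otherwise (12) below is trivial. The matrix $K=D^{1/2}ED^{1/2}$ equals $D^{1/2}XX^\top D^{1/2}$ minus a PSD matrix of rank at most $k$. By Weyl's inequalities, it has at least $r-k$ eigenvalues of size at least $\nu^{l/2}$, and at most $k$ negative eigenvalues. Hence
$$(r-k)\nu^{l/2}\le\operatorname{tr}K+\sqrt k\,\|K\|_F.$$
Applying (10),
$$\nu_l(P)\le\frac{\omega+\sqrt k}{r-k}\,|E|_l.\tag{12}$$
Inequalities (2), (11) and (12) give $\theta_l<1$, contradicting Lemma 5.

For the last assertion, let $c=r/(lk)\ge36\kappa^2$. Lemma 4 gives $\omega^2\le2\mathrm ek(1+c)$. The right side of (2) is therefore at most
$$2\kappa lk\big(1+\sqrt{2\mathrm e(1+c)}\big)\le5.1\,\kappa lk\sqrt c\le0.85\,r<r-k.\qquad∎$$

Theorem 3 rests on the following criterion.

**Lemma 6.** *Let $S\in\mathbb R^{n\times n}$ be symmetric, with zero diagonal and off-diagonal entries $\pm1$. Suppose that its least eigenvalue $-\sigma<-1$ has multiplicity $r$, and that the other eigenvalues lie in $[-1,\Lambda]$. Put $\tau=\sigma^{1/(l-1)}$. If*
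$$(l-1)(\sigma-\tau)>\Lambda+\sigma,$$
*then $f^l$, with the identity operator and search rank $r$, has a spurious local minimum for some ground truth of rank $n-r$, provided $n-r\le r$.*

*Proof.* Let $\Pi$ project onto the least eigenspace. Set $\hat M=(\sigma-\tau)\Pi$ and $M^*=(S+\tau I)(I-\Pi)$. Since $1<\tau<\sigma$, these matrices are PSD of ranks $r$ and $n-r$.

The residual is $E=-(S+\tau I)$, so $|E_{ij}|\ge1$ for all $i,j$. The gradient of the loss at $\hat M$ is $G=E^{\circ(l-1)}=-(S+\sigma I)$. It satisfies $G\Pi=0$ and $\|G\|\le\Lambda+\sigma$.

In an orthonormal basis adapted to $\Pi$, every nearby member of $\mathcal P_r$ is $\hat M+W$, where
$$W=\begin{pmatrix}W_1&W_2\\W_2^\top&W_2^\top((\sigma-\tau)I+W_1)^{-1}W_2\end{pmatrix}.$$
By Taylor's theorem, the loss increases by at least $\langle G,W\rangle+\frac{l-1}2\|W\|_F^2-O(\|W\|_F^3)$. This is at least
$$\frac{l-1}2\|W_1\|_F^2+\Big(l-1-\frac{\Lambda+\sigma}{\sigma-\tau}\Big)\|W_2\|_F^2-O(\|W\|_F^3),$$
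which is positive for small $W\ne0$. ∎

*Proof of Theorem 3.* We adapt the Steiner frame construction of Fickus et al. (2012), replacing its blocks by signed graphs. We use the theorem of Wilson (1976):

> Let $\mathcal G$ be a simple graph with at least one edge. For all sufficiently large $v$, the edges of $K_v$ can be partitioned into copies of $\mathcal G$, provided that the number of edges of $\mathcal G$ divides $\binom v2$ and the gcd of its degrees divides $v-1$.

Write $\gamma=(a-j)/j$ with positive integers $j<a$. Let $\partial_j$ be the simplicial boundary matrix from the $j$-subsets to the $(j-1)$-subsets of $\{1,\dots,a\}$. The standard identities
$$\partial_j\partial_{j+1}=0,\qquad\partial_j^\top\partial_j+\partial_{j+1}\partial_{j+1}^\top=aI$$
show that $S_0=\partial_j^\top\partial_j-jI$ has only the eigenvalues $-j$ and $a-j$. This matrix is a signed adjacency matrix of the Johnson graph $\mathcal G$, which has $b=\binom aj$ vertices and degree $j(a-j)$. Since $\operatorname{tr}S_0=0$, a fraction $(a-j)/a$ of its eigenvalues equal $-j$.

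Let $h$ be a large power of two. Let $c$ be the largest multiple of $b$ strictly below $h$, and put $v=j(a-j)c+1$. Both divisibility conditions hold, so we may partition $K_v$ into copies of $\mathcal G$. Sign each copy according to $S_0$.

Each vertex $x$ lies in exactly $c$ copies $L$. Assign to these copies distinct nonconstant columns $w_{x,L}$ of the Sylvester Hadamard matrix of order $h$. Define a matrix $S$ of size $n=vh$ by the blocks
$$S_{xx}=\mathbf1\mathbf1^\top-I,\qquad S_{xx'}=\operatorname{sign}(xx')\,w_{x,L}w_{x',L}^\top,$$
where $L$ is the copy containing the edge $xx'$. Then $S$ is symmetric, with zero diagonal and off-diagonal entries $\pm1$.

By orthogonality of the Hadamard columns, $S+I$ acts as $hS_0$ on $\operatorname{span}\{e_x\otimes w_{x,L}:x\in L\}$ for each $L$. It acts as $h$ on each $e_x\otimes\mathbf1$, and as zero on the orthogonal complement of these spaces. The spectral hypothesis of Lemma 6 therefore holds with
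$$\sigma=jh+1,\qquad\Lambda+\sigma=ah,\qquad r=vc\,\frac{a-j}a.$$
As $h\to\infty$, we have $\tau=o(h)$ and $r/(n-r)\to\gamma>1$. Since $a/j=1+\gamma<l-1$, Lemma 6 applies for all large $h$. ∎

*Proof of Theorem 4.* Suppose $X$ is second-order critical and $E\ne0$. Let $s\in\{2,l\}$.

Write $Z=O\Lambda^{1/2}$ with $O^\top O=I_k$, and let $\Pi=I-OO^\top$. For every vector $v$,
$$\|OO^\top v\|_l\le\mu n^{1/l-1/2}\|v\|_2\le\mu\|v\|_l.$$
So $\Pi$ has norm at most $2\mu$ on $\ell_s$, and $E_\perp=\Pi E\Pi$ satisfies $|E_\perp|_s\le4\mu^2|E|_s$.

Take a polar decomposition $O^\top X=K^{1/2}B^\top$, where $K=O^\top XX^\top O$ and $B^\top B=I_k$. Use this $B$ and $\Sigma=(I-BB^\top)/(r-k)$ in Lemma 5. Then $O^\top P=0$ and
$$E_\perp=\Pi XX^\top\Pi=\Pi NN^\top\Pi+(r-k)PP^\top.\tag{13}$$
The matrix $E_\perp$ has rank at most $r$, and $r\ge s$. Comparing diagonals in (13) and applying Lemma 4,
$$\nu_s(P)\le\frac{4\mu^2\sqrt{3\mathrm er/s}}{r-k}\,|E|_s.$$

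For PSD matrices $H_1,H_2$ and even $s$, the binomial and Schur product theorems give $|H_1|_s\le|H_1+H_2|_s$. Applying this to (13), and then Lemma 4 with rank $k$, yields
$$\nu_s(\Pi N)\le4\mu^2\sqrt k\,|E|_s.$$

The remaining component is $O^\top N=\Lambda^{1/2}-K^{1/2}$. The inequality of Powers and Størmer (1970) states that $\|\Lambda^{1/2}-K^{1/2}\|_F^2\le\|\Lambda-K\|_*$ for PSD matrices. Since $K-\Lambda=O^\top EO$, we get $\|O^\top N\|_F^2\le\sqrt k\,\|E\|_F$. The triangle inequality over columns and the definition of $\mu$ now give
$$\nu_s(OO^\top N)\le\mu^2n^{2/s-1}\sqrt k\,\|E\|_F\le\mu^2\sqrt k\,|E|_s.$$

Combining the two components, $|NN^\top|_s\le\nu_s(N)\le9\mu^2\sqrt k\,|E|_s$. For both $s=2$ and $s=l$, the assumed bound on $r$ gives
$$\theta_s\le72\sqrt{3\mathrm e}\;\kappa\mu^4\,\frac{\sqrt{lrk}}{r-k}<1.$$
This contradicts Lemma 5. ∎
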